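# Entanglement-enhanced discrimination power of a quantum detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a fixed quantum detector is used many times to decide between two hypotheses, neither entangled inputs nor feedback improve the Chernoff, Stein or Hoeffding exponents. We ask whether this is a property of detectors or of these particular tests. We let the measurer abstain with vanishing probability and optimize the common decay rate of the two errors. For almost every detector with at least three outcomes, in any finite dimension $d\ge2$, entangled inputs are then strictly better than separable ones and strictly worse than adaptive ones. For full-rank detectors we give single-letter upper and lower bounds on the entangled rate. They agree to leading order on a family of low-noise detectors, along which the three rates approach the proportion $1:e/(e-1):2$. Without abstention, we show that spin-squeezed inputs improve the minimum-error exponent of the covariant qubit detector for every number $M\ge3$ of hypotheses. We also disprove, for almost every detector with at least three outcomes, the conjecture that orthogonal states attain the dual Chernoff bound.

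---

In many experiments the readout is the component that is hardest to change. One can prepare a variety of states, entangle them and repeat the measurement, but every system ends up in the same imperfect detector. It is then useful to know which preparations make the best use of that detector.

Hirche, Hayashi, Bagan and Calsamiglia [1] answered this question for binary hypothesis testing. They observed that any entangled input can be simulated with feedback. Hayashi's theorem on classical channel discrimination [2] then shows that i.i.d. inputs attain the optimal Chernoff, Stein and Hoeffding exponents. The result on feedback was extended to general channels with product inputs in Ref. [3]. Entangled inputs do not increase the capacity of a detector either [4].

In this letter we ask whether entanglement remains useless when the measurer has a third possible answer, either "inconclusive" or a third hypothesis. In the first case we find that it helps for almost every detector with more than two outcomes. In the second case it helps for the covariant qubit detector, the main example of Ref. [1].

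Inconclusive answers and the related sequential tests go back to Wald [5] and Forney [6]. For a given pair of quantum states they have been studied in Refs. [7–9]. Ji and Regula [9] showed that collective measurements then perform as well as adaptive ones. We will see that the dual statement, for a given detector, is generically false. Superadditivity of entanglement-breaking channels is known when the receiver has a further quantum resource: a noiseless qubit channel in zero-error communication [10], or shared entanglement for the random-coding exponent [11]. Here the receiver has only the outcomes of the detector.

We first fix the setting. A detector is a POVM $\mathscr E=\{E_1,\dots,E_m\}$ on $\mathbb C^d$. We call it *regular* if every $E_k$ has full rank and not all of them are multiples of the identity. "Almost every" refers to Lebesgue measure on the convex set of POVMs with given $d$ and $m$. For $d,m\ge2$ almost every detector is regular, and we assume regularity until Theorem 3. For a function $f$ of the outcome we write $E[f]=\sum_kf_kE_k$. Logarithms are natural.

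Alice feeds $n$ uses of the detector with $\rho^n$ under hypothesis $H_0$ and with $\sigma^n$ under $H_1$. Bob obtains $\mathbf k=(k_1,\dots,k_n)$ with probability $P(\mathbf k)=\operatorname{tr}(E_{\mathbf k}\rho^n)$ or $\overline P(\mathbf k)=\operatorname{tr}(E_{\mathbf k}\sigma^n)$, where $E_{\mathbf k}=\bigotimes_tE_{k_t}$. In an adaptive protocol, Alice instead prepares each system after learning the previous outcomes.

Let $P^{(t)}$ and $\overline P^{(t)}$ be the distributions of $k_t$ conditioned on the earlier outcomes. For entangled inputs they are produced by the conditional states of system $t$, so adaptive protocols include entangled ones [1]. The dual Chernoff and Stein exponents of Ref. [1] are optimizations over single-system states:

$$
\zeta_{\rm CB}=-\min_{(\rho,\sigma)}\min_{0\le s\le1}\log\sum_kP_k^s\overline P_k^{\,1-s},\qquad
\zeta_{\rm SL}=\max_{(\rho,\sigma)}D(P\|\overline P),
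$$

where $D$ is the relative entropy.

Now let Bob accept $H_0$ on a set $a$ of sequences, accept $H_1$ on a disjoint set $\bar a$, and abstain otherwise. A rate $\zeta$ is achievable if

$$
P(a)\to1,\qquad \overline P(\bar a)\to1,\qquad \max\{P(\bar a),\overline P(a)\}\le e^{-n\zeta}\ \text{ for large }n .
$$

Abstention costs nothing asymptotically, since the rare inconclusive runs can be repeated. We denote by $\zeta_{\rm sep}$, $\zeta_{\rm ent}$ and $\zeta_{\rm ad}$ the suprema of achievable rates for fully separable, arbitrary and adaptive inputs.

Let $J=D(P\|\overline P)+D(\overline P\|P)$ be the Jeffreys divergence, and let $J_n$ be its maximum over pairs of states of $n$ systems. Standard classical arguments give

$$
\zeta_{\rm sep}=\frac{J_1}{2},\qquad \zeta_{\rm ent}=\sup_n\frac{J_n}{2n},\qquad \zeta_{\rm ad}=\zeta_{\rm SL}. \tag{1}
$$

For the converses, data processing gives $D(P\|\overline P)\ge-P(a)\log\overline P(a)-\log2$, and likewise with the hypotheses exchanged. Both relative entropies must therefore be at least $n\zeta-o(n)$, which bounds $\zeta_{\rm ent}$. Separable inputs have $J\le nJ_1$, because $J$ is jointly convex and is additive on products. For adaptive inputs the chain rule gives

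$$
D(P\|\overline P)=\sum_t\mathbb E_P\,D\big(P^{(t)}\|\overline P^{(t)}\big)\le n\zeta_{\rm SL}. \tag{2}
$$

For achievability, take a pair $(\rho^b,\sigma^b)$ on $b$ systems with divergence $J$. Alice sends $(\rho^b\otimes\sigma^b)^{\otimes N}$ or $(\sigma^b\otimes\rho^b)^{\otimes N}$. The log-likelihood ratio $\ell=\log(P/\overline P)$ is a sum of $N$ i.i.d. terms, with mean $J$ under $H_0$ and $-J$ under $H_1$. Bob follows its sign if $|\ell|\ge N(J-\delta)$ and abstains otherwise. The abstention probability vanishes, and both errors are at most $e^{-N(J-\delta)}$.

With feedback we use the scheme of Yamamoto and Itoh [12], with a pair $(\rho,\sigma)$ that attains $\zeta_{\rm SL}$. The first $\lceil\sqrt n\rceil$ uses give Bob a tentative answer that is correct with probability tending to one. Alice then sends copies of $\rho$ if it is correct and of $\sigma$ if it is not. Bob confirms the answer if Stein's test accepts $\rho$, and abstains otherwise. This proves Eq. (1).

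Our main result is that the three rates are generically different.

**Theorem 1.** *Fix $d\ge2$ and $m\ge3$. For almost every detector,*

$$
\zeta_{\rm sep}<\frac{J_2}{4}\le\zeta_{\rm ent}<\zeta_{\rm ad}. \tag{3}
$$

*Moreover, for almost every detector no pair of orthogonal states attains $\zeta_{\rm CB}$, $\zeta_{\rm SL}$ or $J_1$.*

Thus entangling the systems two at a time already beats every separable protocol. The condition $m\ge3$ is necessary. The elements of a two-outcome POVM commute, so its inputs can be dephased in a product basis without changing the statistics. The last statement of the theorem refutes the conjecture of Ref. [1] that an orthogonal pair always attains $\zeta_{\rm CB}$.

That statement is proved in Lemma 1 of the Appendix. Lemma 2 there shows that the pair attaining $\zeta_{\rm SL}$ is almost always unique. We now derive the two strict inequalities from these facts.

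For the first, we show that *a regular detector has $J_2>2J_1$ whenever $J_1$ is attained by non-orthogonal pure states*. By convexity, some pure pair $(\psi,\bar\psi)$ attains $J_1$. Put

$$
r_k=\overline P_k/P_k,\qquad R=E[r],\qquad \Lambda=E[\log r].
$$

Since $\partial J/\partial P_k=1-r_k-\log r_k$, stationarity on the unit sphere means that $\psi$ is an eigenvector of $R+\Lambda$.

Suppose that $J_2=2J_1$. Then $(\psi\otimes\psi,\bar\psi\otimes\bar\psi)$ is optimal for two uses, so $\psi\otimes\psi$ is an eigenvector of

$$
R\otimes R+\Lambda\otimes\mathbb 1+\mathbb 1\otimes\Lambda .
$$

Taking the component along $\chi\otimes\chi$, for any $\chi\perp\psi$, gives $\langle\chi|R|\psi\rangle^2=0$. Hence $\psi$ is an eigenvector of $R$, and therefore also of $\Lambda$. Exchanging the hypotheses shows that $\bar\psi$ is an eigenvector of $\Lambda$ too. The two eigenvalues are $-D(P\|\overline P)<0$ and $D(\overline P\|P)>0$, so $\psi\perp\bar\psi$. This proves the claim. A first-order test of a product optimum is also used in Ref. [11], there with classical correlations.

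For the second inequality, we show that *a regular detector has $\zeta_{\rm ent}<\zeta_{\rm SL}$ whenever a unique pair attains $\zeta_{\rm SL}$*. Let $Q$ be the outcome distribution of the first state of that pair. Suppose that $J/2n\to\zeta_{\rm SL}$ along a sequence of pairs of entangled states. By Eq. (2), each of the two relative entropies, divided by $n$, tends to $\zeta_{\rm SL}$.

Every term $D(P^{(t)}\|\overline P^{(t)})$ is at most $\zeta_{\rm SL}$. By compactness, it stays away from this value when $P^{(t)}$ stays away from $Q$. The same holds with the hypotheses exchanged, so

$$
\frac1n\sum_t\Big(\mathbb E_P\|P^{(t)}-Q\|_1+\mathbb E_{\overline P}\|\overline P^{(t)}-Q\|_1\Big)\to0. \tag{4}
$$

Following Marton [13], generate $\mathbf k\sim P$ and $\bar{\mathbf k}\sim\overline P$ together, coupling their conditional distributions maximally at each step. By Eq. (4), the expected fraction of positions in which they differ tends to zero.

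Choose $\mu>0$ with $E_k\ge\mu\mathbb 1$ for all $k$. Then $E_k\le E_l/\mu$ for all $k,l$. Since the input states do not depend on the outcomes, changing one outcome changes $\ell$ by at most $2\log(1/\mu)$. Therefore

$$
\frac Jn=\frac1n\,\mathbb E\big[\ell(\mathbf k)-\ell(\bar{\mathbf k})\big]\to0,
$$

which contradicts $\zeta_{\rm SL}>0$. This completes the proof of Eq. (3).

The size of the advantage can be estimated from a single use of the detector. With $P_k=\operatorname{tr}(E_k\rho)$, define

$$
\widehat D(\rho,\sigma)=\sum_kP_k\big[\log P_k-\operatorname{tr}(\sigma\log E_k)\big].
$$

**Theorem 2.** *For every regular detector and all real functions $f,g$ of the outcome,*

$$
2\zeta_{\rm ent}\ge\lambda_{\max}\big(E[f]-\log E[e^g]\big)+\lambda_{\max}\big(E[g]-\log E[e^f]\big), \tag{5}
$$

$$
2\zeta_{\rm ent}\le\max_{(\rho,\sigma)}\big[\widehat D(\rho,\sigma)+\widehat D(\sigma,\rho)\big]. \tag{6}
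$$

To prove Eq. (5), let $\psi$ and $\bar\psi$ be top eigenvectors of the two operators. We use a typical projection [14]. Let $\Pi$ project onto the eigenvalues of $E[e^g]^{\otimes n}$ that are at most $\exp\{n(\langle\log E[e^g]\rangle_\psi+\delta)\}$. The law of large numbers gives $\|\Pi\psi^{\otimes n}\|\to1$.

Under $H_0$ Alice sends the normalized vector $\Pi\psi^{\otimes n}$. Under $H_1$ she sends the analogous state built from $\bar\psi$ and $f$. The variational formula for the relative entropy gives

$$
\begin{aligned}
D(P\|\overline P)&\ge\mathbb E_P\sum_tf_{k_t}-\log\mathbb E_{\overline P}\,e^{\sum_tf_{k_t}}\\
&\ge n\big[\langle E[f]\rangle_\psi-\langle\log E[e^f]\rangle_{\bar\psi}-\delta-o(1)\big].
\end{aligned}
$$

Adding the corresponding bound on $D(\overline P\|P)$ proves Eq. (5).

This construction explains the gain. Each state has to produce the right typical outcomes, and it also has to make a particular large deviation unlikely. The projection hardly affects the first task. For the second, it replaces the logarithm of an expectation by the expectation of a logarithm, which is never larger.

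To prove Eq. (6), let $\sigma_t$ be the marginal of $\sigma^n$ on system $t$. Jensen's inequality gives

$$
-\log\overline P(\mathbf k)\le-\operatorname{tr}(\sigma^n\log E_{\mathbf k})=-\sum_t\operatorname{tr}(\sigma_t\log E_{k_t}).
$$

Let $\rho_t'$ and $\sigma_t'$ be the conditional states of system $t$, with histories drawn independently from $P$ and $\overline P$. The chain rule for the entropy of $P$ yields

$$
D(P\|\overline P)\le\sum_t\mathbb E\,\widehat D(\rho'_t,\sigma_t)=\sum_t\mathbb E\,\widehat D(\rho'_t,\sigma'_t).
$$

The equality holds because $\sigma_t=\mathbb E\,\sigma'_t$ and $\widehat D$ is affine in its second argument. Adding the bound with the hypotheses exchanged proves Eq. (6).

The two bounds can agree to leading order when the advantage is large. Given positive semidefinite $q\times q$ matrices $X$ and $Y$, we construct in the Appendix a regular detector in dimension $2q$, with a large parameter $L$, such that

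$$
\zeta_{\rm ent}=L\,\|X+Y\|+O(\log L),\qquad
\zeta_{\rm ad}=L\,(\|X\|+\|Y\|)+O(\log L). \tag{7}
$$

For a suitable choice of $X$ and $Y$, letting first $L$ and then $q$ grow,

$$
\frac1L\,(\zeta_{\rm sep},\zeta_{\rm ent},\zeta_{\rm ad})\longrightarrow\Big(1,\ \frac e{e-1},\ 2\Big). \tag{8}
$$

Entanglement thus raises the rate by about 58%. No regular detector gains more than a factor of two, since Eq. (1) implies $\zeta_{\rm ad}\le2\zeta_{\rm sep}$.

We finally return to minimum-error discrimination, where Bob must always answer, and consider $M$ equiprobable hypotheses. Let $p_{\rm err}$ be the smallest average error with $n$ uses. We write $\zeta^{(M)}_{\rm sep}$ for the upper limit of $-n^{-1}\log p_{\rm err}$ with separable inputs, and $\zeta^{(M)}_{\rm ent}$ for the lower limit with arbitrary inputs. The covariant qubit detector has elements $E_{\vec n}=\mathbb 1+\vec n\cdot\vec\sigma$, with the uniform probability measure on the sphere. For $M=2$ both of its exponents equal $\log(4/\pi)$ [1].

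**Theorem 3.** *For the covariant qubit detector and every $M\ge3$,*

$$
\zeta^{(M)}_{\rm sep}\le0.1221\,\frac M{M-1}<0.1233\,\frac M{M-1}\le\zeta^{(M)}_{\rm ent}. \tag{9}
$$

*If instead $M=\lceil e^{n\mathcal R}\rceil$ with $\mathcal R>0$ sufficiently small, the separable exponent is at most $0.1221$ and the entangled exponent is at least $0.123$.*

The proof, given in the Appendix, uses explicit spin-squeezed states [15]. We have not optimized the constants. The last statement shows that entangled codewords improve the low-rate reliability of this detector, although they cannot improve its capacity.

To conclude, the equivalence of separable, entangled and adaptive inputs found in Ref. [1] depends on the test being used. With abstention, all three differ for almost every detector with at least three outcomes. We have not obtained a single-letter formula for $\zeta_{\rm ent}$ in general. It also remains open to locate the supremum of $\zeta_{\rm ent}/\zeta_{\rm sep}$ within $[e/(e-1),2]$, and to characterize the detectors for which entanglement helps with three hypotheses.

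---

# Appendix

## Generic properties of optimal pairs

Throughout this section $d\ge2$ and $m\ge3$. The optimizations defining $J_1$, $\zeta_{\rm SL}$ and $\zeta_{\rm CB}$ maximize a jointly convex functional $\sum_kP_kF(r_k)$, where $r_k=\overline P_k/P_k$ and, respectively,

$$
F(r)=(r-1)\log r,\qquad F(r)=-\log r,\qquad F(r)=-r^{1-s}.
$$

For a regular detector the optimal $s$ lies in $(0,1)$, so $F''>0$ in all cases. By convexity, if a mixed pair is optimal, then so is every pair of its pure components.

The derivatives of the functional with respect to $P_k$ and $\overline P_k$ are

$$
u_k=F(r_k)-r_kF'(r_k),\qquad v_k=F'(r_k).
$$

We call a pure pair $(\psi,\bar\psi)$ *stationary* if $P\ne\overline P$, $\psi$ is an eigenvector of $E[u]$, and $\bar\psi$ is an eigenvector of $E[v]$. Optimal pure pairs are stationary.

As a function of $r$, the combination $c_0+c_1u+c_2v$ has derivative $(c_2-c_1r)F''(r)$. This has two consequences.

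(i) If the $r_k$ take at least three values, Rolle's theorem shows that the vectors $1,u,v\in\mathbb R^m$ are linearly independent.

(ii) If they take exactly two values, on a set $S$ and its complement, then $u$ and $v$ are nonconstant affine functions of the indicator $1_S$. A stationary pair then consists of eigenvectors of $E[1_S]$. Their eigenvalues $P(S)$ and $\overline P(S)$ differ, so the pair is orthogonal.

**Lemma 1.** *For almost every detector, no stationary pair is orthogonal, for any of the above functions $F$ and any $s\in(0,1)$. In particular, no orthogonal pair is optimal, and every stationary pair falls under case (i).*

**Proof.** The POVMs lie in an affine space of dimension $\Delta=(m-1)d^2$. We cover the exceptional ones by smooth images of manifolds of smaller dimension.

Ordered pairs of orthogonal rays form a manifold of dimension $4d-6$. Cover it by countably many charts, each with a smoothly chosen orthonormal basis $e_1=\psi$, $e_2=\bar\psi$, $e_3,\dots,e_d$. In this basis a POVM is specified by its diagonal entries, which include $P$ and $\overline P$, and by the vectors

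$$
z^{ij}=\big(\langle e_i|E_k|e_j\rangle\big)_{k=1}^m\in\mathbb C^m,\qquad i<j,\qquad \sum_kz^{ij}_k=0 .
$$

Stationarity reads

$$
u\cdot z^{12}=v\cdot z^{12}=0,\qquad u\cdot z^{1j}=v\cdot z^{2j}=0\quad(j\ge3).
$$

The coefficients depend only on $P$, $\overline P$ and $s$.

In case (i) these are $2d-2$ independent complex linear conditions. Allowing one parameter for $s$, the solutions form a manifold of dimension at most

$$
\Delta+(4d-6)+1-(4d-4)=\Delta-1 .
$$

In case (ii), fix $S$. We may replace both $u$ and $v$ by $1_S$, which leaves $2d-3$ independent complex conditions that do not involve $s$. In addition, $\overline P$ is determined by $P$ and $\overline P(S)$, which removes $m-2$ parameters. The dimension is

$$
\Delta+(4d-6)-(4d-6)-(m-2)<\Delta .
$$

The images of these countably many manifolds have measure zero. ∎

**Lemma 2.** *For almost every detector, a unique ordered pair of states attains $\zeta_{\rm SL}$.*

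**Proof.** On the open convex set of full-rank POVMs, $\zeta_{\rm SL}$ is finite and convex, being a maximum of convex functions. It is therefore differentiable almost everywhere [16]. Fix a point of differentiability at which Lemma 1 holds.

For an optimal pure pair, $D(P\|\overline P)$ is a smooth function of the POVM that touches $\zeta_{\rm SL}$ from below. Hence the two have the same differential, $\sum_k\operatorname{tr}(G_k\,\delta E_k)$, where

$$
G_k=(1-\log r_k)\,|\psi\rangle\langle\psi|-r_k^{-1}|\bar\psi\rangle\langle\bar\psi| .
$$

The only constraint on the variation is $\sum_k\delta E_k=0$. The differences $G_k-G_l$ are thus the same for all optimal pure pairs.

By (i), these differences span the real plane generated by $|\psi\rangle\langle\psi|$ and $|\bar\psi\rangle\langle\bar\psi|$. This plane contains no other pure state, because its unit-trace elements form a line and pure states lie on a Hilbert–Schmidt sphere. The only other candidate is therefore the reversed pair $(\bar\psi,\psi)$.

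For the reversed pair, the coefficient of $|\psi\rangle\langle\psi|$ in $G_k$ is $-r_k$. If both pairs were optimal, $r_k-\log r_k$ would be independent of $k$. This is impossible for a strictly convex function at three distinct points. So the optimal pure pair is unique, which also excludes mixed optimal pairs. ∎

## Example with low noise

Let $X=\sum_{j=1}^qx_j|j\rangle\langle j|\ge0$ and $Y\ge0$. Take $L>3q$ and $\eta=1/L$. On $\mathbb C^2\otimes\mathbb C^q$ define, for $i\in\{0,1\}$ and $1\le j\le q$,

$$
E_{ij}=|i\rangle\langle i|\otimes\big[(1-3q\eta)|j\rangle\langle j|+\eta\mathbb 1\big]+\eta\,|1-i\rangle\langle1-i|\otimes e^{-L(x_j+Y)} .
$$

The remaining element $E_*=\mathbb 1-\sum_{ij}E_{ij}$ lies between $q\eta\mathbb 1$ and $2q\eta\mathbb 1$. The detector is thus regular. It is block diagonal in the two sectors $i=0,1$. By convexity in each state, the single-system maxima in Eqs. (1) and (6) may be taken over pure states lying in definite sectors.

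A state $\psi$ in sector $i$ gives outcome $(i,j)$ with probability $|\langle j|\psi\rangle|^2+O(1/L)$. All other outcomes have probability $O(1/L)$. Since $\|\log E_k\|=O(L)$ for every outcome, these corrections contribute $O(1)$ to $D$ and to $\widehat D$. If $\bar\psi$ lies in the same sector, both quantities are therefore $O(\log L)$. If it lies in the other sector, then, uniformly in the states,

$$
\begin{aligned}
D(P\|\overline P)&=L\langle X\rangle_\psi-\log\langle e^{-LY}\rangle_{\bar\psi}+O(\log L),\\
\widehat D(\psi,\bar\psi)&=L\langle X\rangle_\psi+L\langle Y\rangle_{\bar\psi}+O(\log L).
\end{aligned}
$$

This gives the value of $\zeta_{\rm ad}$ and the upper bound on $\zeta_{\rm ent}$ in Eq. (7). It also gives

$$
\zeta_{\rm sep}=\max_\psi\big[L\langle X\rangle_\psi-\log\langle e^{-LY}\rangle_\psi\big]+O(\log L). \tag{A1}
$$

For the lower bound on $\zeta_{\rm ent}$, put $f_{0j}=g_{1j}=L(x_j+\|Y\|)$ and set all other values of $f$ and $g$ to zero. In sector $0$,

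$$
E[f]=L(X+\|Y\|)+O(1),\qquad E[e^g]\le\mathbb 1+q\eta\,e^{L(\|Y\|-Y)}\le2e^{L(\|Y\|-Y)} .
$$

By operator monotonicity of the logarithm, the first eigenvalue in Eq. (5) is at least $L\|X+Y\|-O(1)$. Sector $1$ gives the same bound for the second. This proves Eq. (7).

Now let $Y$ have eigenvalues $0,1/q,\dots,(q-1)/q$. Let $X=|w\rangle\langle w|$, where $w$ is the uniform superposition of the eigenvectors of $Y$. Then $\|X\|+\|Y\|=2-1/q$. The norm $\|X+Y\|$ is the largest root $\lambda$ of

$$
\frac1q\sum_{j=0}^{q-1}\frac1{\lambda-j/q}=1 .
$$

For $\lambda>1$ the left side is decreasing and tends to $\log[\lambda/(\lambda-1)]$ as $q\to\infty$. Hence the root tends to $e/(e-1)$.

It remains to evaluate Eq. (A1). Given $\psi$, write $\langle e^{-LY}\rangle_\psi=e^{-L\kappa}$ with $0\le\kappa<1$, and fix $\delta>0$. The weight of $\psi$ on eigenvalues of $Y$ below $\kappa-\delta$ is at most $e^{-L\delta}$. There are at most $q(1-\kappa+\delta)$ other eigenvalues. Therefore

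$$
|\langle w|\psi\rangle|\le\sqrt{1-\kappa+\delta}+e^{-L\delta/2},
$$

and $\langle X\rangle_\psi+\kappa\le1+\delta+o(1)$ uniformly in $\psi$. The choice $\psi=w$ gives a value of at least $1$. Thus $\zeta_{\rm sep}/L\to1$, which completes the proof of Eq. (8).

## Covariant qubit detector with three or more hypotheses

A pure state with Bloch vector $\vec m_i$ has outcome density $p_i(\vec n)=1+\vec n\cdot\vec m_i$. Define

$$
C(x)=\int\sqrt{p_ip_j}\,dn,\qquad x=\vec m_i\cdot\vec m_j .
$$

In particular $C(-1)=\pi/4$.

**Lemma 3.** *For $-1\le x\le1$,*

$$
-0.0007\le-\log C(x)-0.12\,(1-x)\le0.0021,\qquad C'(x)\ge0.11\,C(x).
$$

**Proof.** Let $\mathsf L_l$ be the Legendre polynomials. The coefficient of $\mathsf L_l$ in $\sqrt{1+x}$ is $(-1)^{l+1}2\sqrt2/[(2l-1)(2l+3)]$. The addition theorem for spherical harmonics then gives $C=\sum_{l\ge0}\beta_l\mathsf L_l$, with

$$
\beta_l=\frac1{(2l-1)^2(2l+1)^2}-\frac1{(2l+1)^2(2l+3)^2}.
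$$

The first four coefficients are $8/9$, $8/75$, $8/2205$ and $8/14175$. The others are positive and sum to $1/3969$.

We compare the first four terms with the cubic Taylor polynomial of $e^{-0.12(1-x)}$ at $x=0$, whose remainder is below $10^{-5}$. Using $|\mathsf L_l|\le1$, we obtain

$$
10^4\big[C(x)-e^{-0.12(1-x)}\big]=1.5-6.1x-9.4x^2+11.6x^3+\epsilon(x),\qquad|\epsilon(x)|\le2.8 .
$$

On $[-1,1]$ the cubic lies between $-13.4$ and $2.3$. Since $e^{-0.12(1-x)}>0.786$, the ratio $C(x)/e^{-0.12(1-x)}$ lies between $1-0.00207$ and $1+0.00065$. This gives the first claim.

For the second, summation by parts gives

$$
\sum_l\beta_l\frac{l(l+1)}2=\sum_{l\ge1}\frac l{(4l^2-1)^2}=\frac18 .
$$

Using $|\mathsf L_l'|\le l(l+1)/2$ for $l\ge3$, we find

$$
C'(x)\ge2\beta_1+3\beta_2(1+x)-\tfrac18,\qquad C(x)\le1-\beta_1(1-x).
$$

Both bounds are affine in $x$, and at $x=\pm1$ the first exceeds $0.11$ times the second. ∎

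We now prove Theorem 3, starting with separable inputs. The averaging over pairs and permutations below follows Ref. [17].

For a fixed decision rule the error is linear in each input, so we may take pure product states. Let $\vec m_{i,t}$ be their Bloch vectors and $P_i$ their outcome densities. For $i\ne j$,

$$
M\,p_{\rm err}\ge\int\min(P_i,P_j)=\Big[\prod_tC(\vec m_{i,t}\cdot\vec m_{j,t})\Big]\,\mathbb E\,e^{-|\ell|/2}.
$$

Here $\ell=\log(P_i/P_j)$, and the expectation refers to the product density proportional to $\sqrt{P_iP_j}$.

Each of the $n$ independent terms of $\ell$ has mean zero, because a rotation exchanges the two Bloch vectors. Their variances are uniformly bounded, because $\sqrt{p_ip_j}/C\le8/\pi$ and $\log p_i$ is square integrable. Jensen's inequality therefore gives $\mathbb E\,e^{-|\ell|/2}\ge e^{-O(\sqrt n)}$.

For every $t$ we have

$$
\sum_{i\ne j}(1-\vec m_{i,t}\cdot\vec m_{j,t})=M^2-\Big|\sum_i\vec m_{i,t}\Big|^2\le M^2 .
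$$

Taking logarithms, averaging over the pairs and applying Lemma 3, we obtain

$$
\zeta^{(M)}_{\rm sep}\le0.12\,\frac M{M-1}+0.0021 . \tag{A2}
$$

For the entangled protocol, place $\vec m_1,\dots,\vec m_M$ at the vertices of a regular polygon on a great circle. For each $i$ choose a basis $|0\rangle,|1\rangle$ in which $\vec m_i$ is the $z$ axis and the polygon lies in the $xz$ plane. By reflection symmetry the matrix

$$
T_{ij}=\int\sqrt{p_j/p_i}\;E_{\vec n}\,dn=\begin{pmatrix}C&\gamma\\ \gamma&c\end{pmatrix}
$$

is real in this basis. Here $C=C(\cos\theta)$, where $\theta$ is the angle between $\vec m_i$ and $\vec m_j$. Differentiating the overlap with respect to a rotation of $\vec m_i$ in the plane gives

$$
|\gamma|=2|\sin\theta|\,C'(\cos\theta)\ge0.22\,C\,|\sin\theta| .
$$

By the rearrangement inequality, $\int\sqrt{p_j/p_i}\,dn$ is largest for opposite Bloch vectors, where it equals $\pi/2$. Thus $C+c=\operatorname{tr}T_{ij}\le\pi$. Since $C\ge\pi/4$, it follows that $c\le3C$.

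Let $v_\pm=|0\rangle\pm|1\rangle/\sqrt3$. On $b=2h$ qubits, let $\Psi_i$ be the sum of all distinct orderings of $v_+^{\otimes h}\otimes v_-^{\otimes h}$, divided by $\binom bh^{1/2}$. For a real positive matrix $T$, write $T_{++},T_{--},T_{+-}$ for its matrix elements between the vectors $v_\pm$. Counting pairs of orderings gives

$$
\langle\Psi_i|T^{\otimes b}|\Psi_i\rangle=\sum_{l=0}^h\binom hl^2(T_{++}T_{--})^{h-l}\,T_{+-}^{2l}.
$$

Put $W(T)=\sqrt{T_{++}T_{--}}+|T_{+-}|$. The right side is the sum of the squares of $h+1$ nonnegative numbers that add up to $W(T)^h$. It therefore lies between $W(T)^b/(h+1)$ and $W(T)^b$.

We have $W(\mathbb 1)=2$. Using $c\le3C$,

$$
W(T_{ij})=\sqrt{\Big(C+\frac c3\Big)^2-\frac{4\gamma^2}3}+C-\frac c3\le2C-\frac{\gamma^2}{3C}\le2C\,e^{-0.008\sin^2\theta}.
$$

After normalizing $\Psi_i$, Lemma 3 yields

$$
\langle T_{ij}^{\otimes b}\rangle_{\Psi_i}\le(h+1)\,e^{-b\,\xi(\theta)},\qquad
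\xi(\theta)=0.12(1-\cos\theta)+0.008\sin^2\theta-0.0007 . \tag{A3}
$$

Split the uses into $M!$ blocks of equal even length, one for each permutation $\tau$ of the hypotheses, leaving fewer than $2\,M!$ uses idle. Under hypothesis $i$, Alice sends $\Psi_{\tau(i)}$ in block $\tau$. Bob gives hypothesis $i$ the score $\prod_\tau\prod_{t\in\text{block }\tau}p_{\tau(i)}(\vec n_t)$ and chooses the highest score.

Apply Markov's inequality to the square root of the ratio of two scores. The probability that $j$ scores at least as high as the true hypothesis $i$ is at most

$$
\prod_\tau\big\langle T_{\tau(i)\tau(j)}^{\otimes b}\big\rangle_{\Psi_{\tau(i)}} .
$$

The exponent is thus at least the average of $\xi$ over pairs of distinct vertices. For $M\ge3$, the averages of $1-\cos\theta$ and $\sin^2\theta$ are $M/(M-1)$ and $M/[2(M-1)]$. Hence

$$
\zeta^{(M)}_{\rm ent}\ge0.124\,\frac M{M-1}-0.0007 . \tag{A4}
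$$

Equations (A2) and (A4) imply Eq. (9).

Finally, let $M=\lceil e^{n\mathcal R}\rceil$. Keeping the $M_0$ hypotheses with the smallest conditional errors does not increase the average error. Equation (A2), with $M_0\to\infty$, therefore bounds the separable exponent by $0.1221$.

For entangled inputs, use the three states $\Psi_i$ of the triangle as letters. Since $\xi(2\pi/3)=0.1853$, we can fix $b$ so large that the bound in Eq. (A3) is at most $e^{-0.1852\,b}$. The Gilbert–Varshamov bound provides ternary codes of positive rate with relative distance $0.666<2/3$. With the same scoring rule, each block in which two codewords differ contributes this factor, and every other block contributes $1$. For small enough $\mathcal R$, the union bound then gives an exponent of at least $0.666\times0.1852-\mathcal R>0.123$. ∎
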